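# The Asymptotically Exact Probability of Sparse Signal Recovery via Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) is a standard greedy method for reconstructing a $K$-sparse signal $\mathbf x\in\mathbb R^n$ from $\mathbf y=\mathbf A\mathbf x$. For a Gaussian $m\times n$ matrix $\mathbf A$, its probability of success in $K$ iterations depends on the magnitudes of the entries of $\mathbf x$, and earlier work bounds this probability from below. We determine it asymptotically. Up to an additive error smaller than any fixed power of $1/n$, it equals $e^{-(1+o(1))\Lambda}$, where $\Lambda$ is an explicit one-dimensional integral. This holds uniformly over all signals when $\max\{\gamma K,\ln^8n\}\le m\le n$, for any fixed $\gamma>1$. We obtain closed forms for flat and Gaussian signals, and a Gumbel law for the transition from failure to success.

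## 1. Introduction

Compressed sensing asks for a signal $\mathbf x\in\mathbb R^n$ with $K$ nonzero entries to be reconstructed from
$$\mathbf y=\mathbf A\mathbf x,\tag{1}$$
where we take $\mathbf A\in\mathbb R^{m\times n}$ to have i.i.d. $\mathcal N(0,1/m)$ entries. OMP [1] does this by choosing one column at a time.

> **Algorithm 1 (OMP).** Set $\mathbf r_0=\mathbf y$. At step $k=0,\dots,K-1$, select the column $\mathbf A_i$ maximizing $|\langle\mathbf A_i,\mathbf r_k\rangle|$, and let $\mathbf r_{k+1}$ be the component of $\mathbf y$ orthogonal to all selected columns. Output the least-squares solution on the selected columns.

Let $\mathbb S$ be the event that the output is $\mathbf x$. Tropp and Gilbert [2] showed that about $4K\ln n$ measurements make $\mathbb S$ likely. Fletcher and Rangan [3] reduced this to $(2+o(1))K\ln(n-K)$ and asked how much is gained when the magnitudes vary. Joseph [4] treated more general random matrices.

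Wen and Yu [5] gave a signal-dependent lower bound on $\mathbb P(\mathbb S)$. It uses a function $\phi$ with $\|\mathbf x_{\mathcal S}\|_1^2\le\phi(|\mathcal S|)\|\mathbf x_{\mathcal S}\|_2^2$ for all subsets $\mathcal S$ of the support. Wen, Zhang and Yu [6] deduced that about $1.9K\ln n$ measurements suffice for very sparse Gaussian signals. In the other direction, Su [7] estimated the logarithm of the time of the first error of forward stepwise regression on flat signals.

These results bound $\mathbb P(\mathbb S)$ from one side. In this paper we prove matching upper and lower bounds for arbitrary magnitudes. To our knowledge, this is the first evaluation of $\mathbb P(\mathbb S)$ for general signals inside the transition from 0 to 1.

## 2. Main Results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$h(u,\theta)=\min\{u^2,1\}+(u^2-1)_+\Phi(\theta-u),\qquad H(s,\theta)=\sum_i h(e^s|x_i|,\theta).$$
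The function $H$ is nondecreasing in $\theta$. Put
$$\vartheta(s)=\inf\{\theta\ge1:H(s,\theta)\ge m\},\qquad \Lambda=\frac{2(n-K)}{e}\int_{-\infty}^{\infty}\vartheta(s)\,\varphi(\vartheta(s))\,ds,\tag{2}$$
where the integrand is zero if $\vartheta(s)=\infty$.

**Theorem 1.** *Fix $\gamma>1$ and $D>0$. There is a sequence $\epsilon_n\to0$, depending only on $\gamma$ and $D$, such that the following holds for all large $n$. If*
$$\max\{\gamma K,\ \ln^8n\}\le m\le n,\tag{3}$$
*then every $\mathbf x$ with exactly $K$ nonzero entries satisfies*
$$e^{-(1+\epsilon_n)\Lambda}-n^{-D}\ \le\ \mathbb P(\mathbb S)\ \le\ e^{-(1-\epsilon_n)\Lambda}+n^{-D}.\tag{4}$$

The proof is in Section 3. We first make some remarks.

Theorem 1 gives $\mathbb P(\mathbb S)=e^{-\Lambda}+o(1)$ uniformly in $\mathbf x$. In the range (3), therefore, no lower bound can exceed ours by more than $o(1)$, whatever prior information it uses. If $\Lambda\to0$ no faster than a power of $1/n$, then $1-\mathbb P(\mathbb S)=(1+o(1))\Lambda$. This identifies the failure probability together with its constant factor.

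Unlike [5, Theorem 1], our result is asymptotic, and we give no rate for $\epsilon_n$. It does not describe transitions outside (3), such as that of $\alpha$-strongly-decaying signals with $\alpha$ fixed.

We now evaluate $\Lambda$, beginning with flat signals, whose nonzero entries have equal magnitudes.

**Corollary 1.** *Let $\mathbf x$ be flat, let (3) hold, and let $m\asymp K\ln n$. Put $u_0=\sqrt{m/K}$ and $q_0=\sqrt{\ln(m/(8\pi K))}$. Then*
$$\Lambda=(1+o(1))\frac{2(n-K)}{e\sqrt{u_0q_0}}\exp\Big(-\tfrac12\big(u_0+q_0+\tfrac12u_0\Phi(-q_0)\big)^2\Big).$$

Thus the transition occurs at $\sqrt{m/K}=\sqrt{2\ln n}-\sqrt{\ln\ln n}+o(1)$, below the sufficient conditions of [3, 5, 6].

Next we consider Gaussian signals. Let $c_*\approx1.369$ be the positive root of $2\Phi(c)-1=(c^2+2)c\varphi(c)$, and put
$$\psi=c_*\varphi(c_*)\approx0.214,\qquad C_*=\frac{2}{\sqrt{c_*^2-1}}\exp\Big(\frac1{2\psi}-c_*^2-1\Big)\approx1.25.$$

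**Corollary 2.** *Let the nonzero entries of $\mathbf x$ be i.i.d. centered Gaussian and independent of $\mathbf A$. If (3) holds and $m\asymp K\ln n$, then*
$$\mathbb P(\mathbb S)=\exp\big(-C_*(n-K)e^{-m/(2\psi K)}\big)+o(1).$$

Here the transition is at about $0.428K\ln n$. The bound of [5, 6] tends to zero when $m\le(2-\delta)\phi(K)\ln n$ with $\delta>0$ fixed. Gaussian signals have $\phi(K)\ge(2/\pi-o(1))K$, so that bound needs at least $1.27K\ln n$ measurements, however $\phi$ is chosen.

Finally, the shape of the transition does not depend on the signal, provided that it occurs at $m\gg K$.

**Corollary 3.** *Take any sequence of signals and integers $m_0$ with $m_0/K\to\infty$ and $\ln^9n\le m_0\le n/2$, such that $\Lambda\to1$ at $m=m_0$. If $z$ is fixed and $m=m_0(1+(z+o(1))/\ln n)$, then $\mathbb P(\mathbb S)\to\exp(-e^{-z})$.*

## 3. Proofs

As in [2], we run OMP on the correct columns alone. That each incorrect column then samples a Brownian motion was observed in [3]. We derive an exact Brownian description of the correct columns as well, using the Gaussian conditioning technique of Bolthausen and of Bayati and Montanari [8]. The rescaling near a high level follows Pickands [9]. The stopping argument in Lemma 7 is in the spirit of the link between inverse first-passage problems and optimal stopping [10].

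Write $\ell=\sqrt{\ln n}$ and $\rho=\ln\ell$. Then $m\ge\ell^{16}$, $m-K\asymp m$ and $n-K\asymp n$. Note that $e^{-c\rho^2}$ is smaller than every power of $1/\ell$. All estimates are uniform in $K$, $m$ and $\mathbf x$. The notation $\tilde O$ hides a fixed power of $\rho$, and two numbers are *near* if they differ by $\tilde O(\ell^{-2})$.

We may assume that the support is $\Omega=\{1,\dots,K\}$, that $x_i>0$ on $\Omega$, and that $\mathbf A$ has $\mathcal N(0,1)$ entries. Indices $i$ range over $\Omega$. Set
$$\omega=\inf_s\vartheta(s),\qquad \mathcal Z=\{s:\vartheta(s)\le\omega+\rho^2/\ell\}.$$

### 3.1. Properties of $H$

**Lemma 1.**

(i) *If $\ell\le\theta=O(\ell)$ and $H(s,\theta)\ge m-o(m)$, then $H(s',1.05\theta)\ge(1+c)m$ for $s'\in[s+0.01,s+0.02]$.*

(ii) *For $\theta\ge1$, $\int_{\{\vartheta\ge\theta\}}\vartheta\varphi(\vartheta)\,ds\le C\theta^3\varphi(\theta)$.*

(iii) *Suppose that $\omega\asymp\ell$, $\theta=\omega+\tilde O(1/\ell)$ and $H(s,\theta)=m+\tilde O(m\ell^{-2})$. There is $f\asymp m/\ell$, with $\omega f=(2+o(1))m+O(K)$, such that*
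$$H(s',\theta')=H(s,\theta)+f\cdot(\theta'-\theta)+\tilde O(m\ell^{-5/2})$$
*whenever $s'$ is near $s$ and $\theta'-\theta=\tilde O(1/\ell)$.*

*Proof.* Write $u_i=e^sx_i$.

(i) The hypothesis gives $\sum_{u_i\le1.01\theta}u_i^2+\#\{u_i>1.01\theta\}\ge m-o(m)$, so the first sum is at least $m-K-o(m)$. At $(s',1.05\theta)$, each index of that sum contributes at least $(1.02-o(1))u_i^2$. Every other index contributes at least 1.

(ii) If $\vartheta(s)\le\theta$, then $\sum_i(u_i^2-1)_+\Phi(\theta-u_i)\ge m-K$. The integral of each term over $s$ is at most $\int_0^\infty u\Phi(\theta-u)\,du\le\theta^2$. Hence $\{\vartheta\le\theta\}$ has measure $O(\theta^2)$. Now sum over unit ranges of $\vartheta$.

(iii) With error $O(m\ell^{-20})$ we may replace $H$ by the smooth function $K+\sum_i(u_i^2-1)\Phi(\theta-u_i)$. Let $f=\partial_\theta H$ and $F=f+m/\ell$. In sums involving $\varphi(\theta-u_i)$, the terms with $|\theta-u_i|>\rho$ total $O(m\ell^{-20})$. Therefore $|\partial_\theta f|+\ell^{-1}|\partial_sf|\le C\rho F$, and
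$$\partial_sH=2\sum_iu_i^2\Phi(\theta-u_i)-(\theta+O(\rho))f+O(m\ell^{-10}).\tag{5}$$
The sum in (5) lies in $[H-K,H]$.

On the box $|\theta'-\theta|+\ell|s'-s|\le1/\rho$, Gronwall's inequality shows that $F$ changes by a bounded factor and that $H=O(m+F)$. So all second derivatives of $H$ in the variables $(\ell s,\theta)$ are $O(\rho F)$ there.

Since $H(\cdot,\omega)\le m$, Taylor's formula at the points $(s\pm\ell^{-3/2},\omega)$ gives $\partial_sH(s,\theta)=\tilde O(\ell^{1/2}F)$. Comparison with (5) gives both claims about $f$. Then $\partial_sH=\tilde O(m\ell^{-1/2})$, and Taylor's formula gives the expansion. ∎

### 3.2. A Brownian representation of OMP

Run OMP on $\mathbf A_\Omega$ only. Let $R_k$ be the set of indices not selected before step $k$, and let $i_k$ be the index selected at step $k$. Put $E_k=\sum_{i\in R_k}x_i^2$. For $k<K$, put
$$\tau_k=\|\mathbf r_k\|^{-2},\qquad t_k=\ln\tau_k,\qquad \mathbf z^k=\tau_k\mathbf A_{R_k}^\top\mathbf r_k,\qquad\theta_k=\|\mathbf z^k\|_\infty/\sqrt{\tau_k}.$$

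For $j\le k$ we have $\langle\mathbf r_j,\mathbf r_k\rangle=\|\mathbf r_k\|^2$. So the inner products of an incorrect column with the vectors $\mathbf r_k/\|\mathbf r_k\|$ are distributed as $g(t_k)$. Here $g$ is an independent stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-t'|/2}$. Exact recovery means that no incorrect column is selected, so
$$\mathbb P(\mathbb S)=\mathbb E(1-p)^{n-K},\qquad p=\mathbb P_g\big(|g(t_k)|\ge\theta_k\text{ for some }k<K\big).\tag{6}$$

**Lemma 2.** *Let $\mathbf B$ be a standard Brownian motion in $\mathbb R^K$, and let $\chi_k\sim\chi^2_{m-k}$, all independent. The sequence $(R_k,\tau_k,\mathbf z^k)$ has the law generated by*
$$\tau_0=\frac1{E_0\chi_0},\qquad z_i^k=\lambda_kx_i+B_i(\tau_k),\qquad\tau_{k+1}-\tau_k=\frac{(z^k_{i_k})^2E_k}{E_{k+1}\chi_{k+1}},\tag{7}$$
*where $\lambda_k$ is determined by $\sum_{i\in R_k}x_iz_i^k=1$ and $i_k$ maximizes $|z_i^k|$ over $R_k$.*

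*Proof.* Let $P_k$ project onto the orthogonal complement of the first $k$ selected columns. Let $\Pi_k$ project $\mathbb R^{R_k}$ onto $\mathbf x_{R_k}^\perp$. We claim that, given $\mathbf y$, those columns and $\mathbf z^0,\dots,\mathbf z^k$,
$$P_k\mathbf A_{R_k}=\mathbf r_k(\mathbf z^k)^\top+\mathbf G\Pi_k,$$
where $\mathbf G$ has independent standard Gaussian columns in the $(m-k-1)$-dimensional space $L_k=\operatorname{range}P_k\cap\mathbf r_k^\perp$.

Given $\mathbf y$, the matrix $\mathbf A_\Omega$ is $\mathbf y\mathbf x_\Omega^\top/E_0$ plus a standard Gaussian matrix times $\Pi_0$. This proves the claim and (7) at step 0.

Assume the claim for $k$, write $i=i_k$, and let $\mathbf w$ be column $i$ of $\mathbf G\Pi_k$. Then $\|\mathbf w\|^2=\chi_{k+1}E_{k+1}/E_k$, with $\chi_{k+1}$ independent of the past. Moreover,
$$\tau_{k+1}\mathbf r_{k+1}=\tau_k\mathbf r_k-z_i^k\mathbf w/\|\mathbf w\|^2.$$
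Indeed, both sides lie in the span of $\mathbf r_k$ and $\mathbf w$, are orthogonal to $P_k\mathbf A_i=z_i^k\mathbf r_k+\mathbf w$, and have inner product 1 with $\mathbf r_k$. Taking squared norms gives the recursion for $\tau_k$.

Given $\mathbf w$, the other columns of $\mathbf G\Pi_k$ form the matrix $-(x_i/E_{k+1})\mathbf w\mathbf x_{R_{k+1}}^\top+\mathbf G'\Pi_{k+1}$, with $\mathbf G'$ again standard Gaussian in $L_k$. Hence
$$\mathbf z^{k+1}=\hat{\mathbf z}^k+\Pi_{k+1}\boldsymbol\xi,\qquad\hat{\mathbf z}^k=\mathbf z^k_{R_{k+1}}+\frac{x_iz_i^k}{E_{k+1}}\mathbf x_{R_{k+1}},\tag{8}$$
where $\boldsymbol\xi=-z_i^k\mathbf G'^\top\mathbf w/\|\mathbf w\|^2$ is conditionally $\mathcal N(0,(\tau_{k+1}-\tau_k)\mathbf I)$. By the strong Markov property this is the transition of (7), with $\boldsymbol\xi$ the increment of $\mathbf B_{R_{k+1}}$. The part of $\mathbf G'$ in $L_{k+1}=L_k\cap\mathbf w^\perp$ is independent of $\boldsymbol\xi$, which proves the claim for $k+1$. ∎

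From now on we use the model (7). The processes $g_i(t)=e^{-t/2}B_i(e^t)$ are independent copies of $g$. With $a_k=\lambda_k/\sqrt{\tau_k}$,
$$\theta_k=\max_{i\in R_k}|a_kx_i+g_i(t_k)|.$$
We call $|a_kx_i+g_i(t_k)|$ the *score* of $i$ at step $k$, and $a_k^2x_i^2-g_i(t_k)^2$ its *weight*. For $Q\subseteq\Omega$, let $N_k(Q)$ be $K$ plus the total weight of $Q$.

### 3.3. A typical event

Call step $k$, and the time $t_k$, *slow* if $\theta_k\le\ell^2$, and *fast* otherwise. A path $g$ is *tame at* $t$ if, throughout $[\lfloor t\rfloor-2,\lfloor t\rfloor+2]$,
$$|g|\le\rho,\qquad|g(t')-g(t'')|\le\rho\max\{|t'-t''|,\ell^{-10}\}^{1/2}.$$
An index $i$ is *tame* if $g_i$ is tame at all slow times. It is *$k$-good* if $g_i$ is also tame at $t_k$. Below, $W$ is an auxiliary standard Brownian motion, and expectations involving $W$ are over $W$ alone.

**Lemma 3.** *With probability at least $1-n^{-D-1}$, the following hold for all $k<K$.*

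(a) *We have $\chi_k=m-k+O(m\ell^{-7})$, $\max_i|g_i(t_k)|=O(\ell)$, $a_k>0$, $a_k^2E_k\asymp m$, and*
$$N_k(R_k)=m+O(m\ell^{-7}).\tag{9}$$

(b) *The slow times lie in at most $\ell^5$ unit intervals. All but $O(m\ell^{-9})$ indices are $k$-good.*

(c) *For every $\mu$, $\sum_{x_i<\mu}(g_i(t_k)^2-1)=O(m\ell^{-4})$.*

(d) *Let $J\ni k$ be any set of steps with $w_j=t_k-t_j\in[0,\rho^9\ell^{-2}]$, and let $\ell/2\le\beta_j=O(\ell)$. Put*
$$Q=\{i:a_kx_i+g_i(t_j)\le\beta_j\text{ for all }j\in J\},\qquad\Theta=\min_{j\in J}(\beta_j+W(w_j)).$$
*Then, with $s_k=\ln a_k$ and $\delta=C/(\rho\ell)$,*
$$\mathbb EH(s_k,\Theta-\delta)-Cm\ell^{-3}\le N_k(Q)\le\mathbb EH(s_k,\Theta+\delta)+Cm\ell^{-3}.$$

*Proof.* Each estimate below fails with probability at most $n^{-D-2}$, for suitable constants.

(a) The singular values of $\mathbf A_\Omega$ lie within $\sqrt K+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [11, Theorem II.13]. Hence
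$$\tau_kE_k\asymp1/m,\qquad\|\mathbf z^k\|^2\le Cm\tau_k.\tag{10}$$
Each $E_k$ lies in $[x_i^2,Kx_i^2]$ for some $i$. So all $t_k$ lie in a deterministic union $\mathcal T$ of at most $n^2$ intervals $[\nu,\nu+1]$, $\nu\in\mathbb Z$. Gaussian tail bounds give $|g_i|=O(\ell)$ on $\mathcal T$. All chi-square variables used here are within $O(\ell\sqrt m)=O(m\ell^{-7})$ of their means.

Let $U_k=\lambda_k^2E_k-\|\mathbf B_{R_k}(\tau_k)\|^2=2\lambda_k-\|\mathbf z^k\|^2$. In the notation of (8),
$$\lambda_{k+1}-\lambda_k=\big(x_iz_i^k-\langle\mathbf x_{R_{k+1}},\boldsymbol\xi\rangle\big)/E_{k+1}.$$
Expanding $\|\mathbf z^{k+1}\|^2$ then gives
$$U_{k+1}-U_k=\chi_{k+1}(\tau_{k+1}-\tau_k)-\|\Pi_{k+1}\boldsymbol\xi\|^2-2\langle\hat{\mathbf z}^k,\boldsymbol\xi\rangle.$$
This also holds for $k=-1$, with $U_{-1}=\tau_{-1}=0$ and $\hat{\mathbf z}^{-1}=\mathbf x_\Omega/E_0$.

Since $\Pi_{k+1}$ has rank $K-k-2$, the first two terms equal $(m-K+O(\ell\sqrt m))(\tau_{k+1}-\tau_k)$. The last terms are conditionally Gaussian martingale increments. By (10),
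$$\|\hat{\mathbf z}^k\|^2\le E_{k+1}^{-1}+\|\mathbf z^k\|^2\le Cm\tau_{k+1},$$
so their conditional variances up to step $k$ total at most $Cm\tau_k^2$. The exponential martingale inequality, applied once for each interval of $\mathcal T$, bounds the martingale by $O(\ell\sqrt m\,\tau_k)$.

Thus $U_k/\tau_k=m-K+O(\ell\sqrt m)$, which is (9). Also $2\lambda_k=U_k+\|\mathbf z^k\|^2\asymp m\tau_k$. Hence $a_k\asymp me^{t_k/2}$ and $a_k^2E_k\asymp m$.

(b) At a slow step, $\mu=\max_{R_k}x_i$ satisfies $a_k\mu\le2\ell^2$, so $cm\mu^2\ell^{-4}\le E_k\le m\mu^2$. Hence at least $c'm\ell^{-4}$ entries lie in $[c'\mu\ell^{-2},\mu]$. By (10), each of them satisfies $t_k=-2\ln(mx_i)+O(\rho)$. A given entry can do this for only $O(\rho)$ unit intervals, so $O(\rho\ell^4)$ intervals contain all slow times.

A path fails to be tame at a fixed time with probability at most $\ell^Ce^{-c\rho^2}\le\ell^{-20}$. By Chernoff's bound, each interval of $\mathcal T$ has $O(m\ell^{-20}+\ell^2)=O(m\ell^{-14})$ such paths. This proves (b).

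(c) For $t\in\mathcal T$ on a grid of spacing $\ell^{-10}$, use the chi-square bound and a union bound. Rounding $t_k$ to the grid changes $g_i^2$ by $O(\rho^2\ell^{-5})$ for each path that is tame at $t_k$. The other paths contribute $O(m\ell^{-12})$.

(d) Let $\mathcal W$ be the set of multiples of $\rho^{-4}\ell^{-2}$ in $[0,\rho^9\ell^{-2}]$. Consider the sums
$$\sum_i\big(e^{2s}x_i^2-g_i(t)^2\big)\,\mathbf 1\big\{|g_i(t)|\le\rho,\ e^sx_i+g_i(t-w)\le\beta(w)\ \forall w\in\mathcal W\big\}.\tag{11}$$
Here $t\in\mathcal T$, $|s-t/2-\ln m|\le\rho$ and $\beta(w)\in[0,\ell^2]$, all on grids of spacing $\ell^{-10}$. There are at most $n^2e^{C\rho^{14}}\le n^3$ such sums. Their terms are independent and $O(\ell^4)$. By Hoeffding's inequality, each sum is within $O(\ell^5\sqrt m)=O(m\ell^{-3})$ of its mean.

Round $t_k$, $s_k$, $w_j$ and $\beta_j$ to these grids. Keep the lowest level when several $w_j$ coincide, and use the highest grid level at unused points. For a tame path with $a_kx_i=O(\ell)$, rounding moves each constraint by $O(1/(\rho\ell))$ and the weight by $O(\rho^2\ell^{-5})$. If such a path is that close to a constraint, its weight is positive. So, up to $O(m\ell^{-4})$, $N_k(Q)-K$ lies between two sums (11) whose levels are shifted by $\mp C/(\rho\ell)$.

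To evaluate their means, use reversibility:
$$g(t-w)=g(t)-W(w)-\tfrac12\int_0^wg(t-w')\,dw',$$
with $W$ independent of $g(t)$. Outside an event of probability $O(\ell^{-20})$, the integral and the effect on $W$ of rounding the $w_j$ are both $O(1/(\rho\ell))$. Conditioning on $W$ therefore reduces the means to sums over $u=a_kx_i$ of
$$\mathbb E\big[(u^2-g(t)^2)\mathbf 1\{u+g(t)\le\theta\}\big]=(u^2-1)\Phi(\theta-u)+(\theta-u)\varphi(\theta-u),$$
at $\theta=\Theta\pm O(1/(\rho\ell))$. The first term is $h(u,\theta)-1+O(\ell^{-20})$. The second is $O(\ell^{-20})$ if $|\theta-u|>\rho$. Otherwise it is absorbed by shifting $\theta$ by $O(\rho\ell^{-2})$ in the first. ∎

We now fix an outcome in this event; all later estimates are uniform over it. Every weight is at least $-C\ell^2$, and is $O(\ell^2)$ if $a_kx_i=O(\ell)$. Thus indices that are not $k$-good and have $a_kx_i=O(\ell)$ affect $N_k$ by only $O(m\ell^{-7})$.

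### 3.4. Progress of the algorithm

Let $\kappa$ be the first step with $\theta_\kappa<\ell$, or $\kappa=K$ if there is none. Put
$$\sigma_k=\tfrac12\ln\frac{m-k}{E_k},\qquad\sigma_K=\infty.$$
If a step $j<\kappa$ is fast or selects a tame index, then
$$a_jx_{i_j}=(1+O(\rho/\ell))\theta_j,\qquad a_kx_{i_j}\ge c_0\ell\quad\text{for all }k\ge j.\tag{12}$$
The second statement follows from the first because $a_k^2\asymp m/E_k$ and $E_k$ decreases.

**Lemma 4.** *For $j\le k\le\kappa$ with $k<K$,*
$$s_k=\sigma_k+O(\rho^2\ell^{-2}),\qquad\sigma_k-\sigma_j=\big(\tfrac12+O(\rho/\ell)\big)(t_k-t_j)+O(\ell^{-5}).\tag{13}$$
*If $t_j$ is near $t_k$, then*
$$s_k-s_j=\tfrac12(t_k-t_j)+\tilde O(\ell^{-3}).\tag{14}$$

*Proof.* Let $\Gamma_k=\sum_{R_k}(g_i(t_k)^2-1)$. By (9), $a_k^2E_k=m-k+\Gamma_k+O(m\ell^{-7})$. By (12), $R_k$ contains every tame index of $I=\{i:a_kx_i<c_0\ell\}$. Also $|R_k\setminus I|=O(m\ell^{-2})$, because $a_k^2E_k=O(m)$. Lemma 3(b,c) gives $\Gamma_k=O(m\rho^2\ell^{-2})$, which proves the first claim.

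By (7),
$$e^{t_{j+1}-t_j}-1=\Big(\frac{\theta_j}{a_jx_{i_j}}\Big)^2\,\frac{a_j^2E_j}{\chi_{j+1}}\,\Big(\frac{E_j}{E_{j+1}}-1\Big).$$
At a step covered by (12), the first two factors are $1+O(\rho/\ell)$, and $\ln(E_j/E_{j+1})\ge c\ell^2/m$. So both $t_{j+1}-t_j$ and $2(\sigma_{j+1}-\sigma_j)$ equal $(1+O(\rho/\ell))\ln(E_j/E_{j+1})$. The other steps are slow and number $O(m\ell^{-9})$. Each changes $t$ and $\sigma$ by $O(\ell^4/m)$. This proves (13).

If $t_j$ is near $t_k$, the same estimates give $k-j=\tilde O(m\ell^{-4})$. In $\Gamma_k-\Gamma_j$, the sets $I$ and $R_j\setminus R_k$ therefore contribute $\tilde O(m\ell^{-4})$. Each $k$-good index of $R_k\setminus I$ contributes $\tilde O(1/\ell)$. Thus $\Gamma_k-\Gamma_j=\tilde O(m\ell^{-3})$, so $s_k-s_j=\sigma_k-\sigma_j+\tilde O(\ell^{-3})$, and (14) follows. ∎

**Lemma 5.** *Let $\ell\le\theta=O(\ell)$.*

(a) *If $k\le\kappa$, $k<K$ and $\theta_k\le\theta$, then $H(s_k,\theta+\delta)\ge m-Cm\ell^{-3}$.*

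(b) *If $H(s,\theta)\ge m+m\ell^{-3}$, $k\le K$, and $R_k$ contains every tame $i$ with $e^sx_i\le\theta+\rho$, then $\sigma_k<s$.*

*Proof.* (a) The set $Q=\{i:a_kx_i+g_i(t_k)\le\theta\}$ contains $R_k$. Its other $k$-good members have positive weight by (12). Apply (9) and Lemma 3(d) with $J=\{k\}$.

(b) Use $h(u,\theta)\le u^2$ on $R_k$. Each selected tame index has $h\le1+\ell^{-20}$, and every index has $h=O(\ell^2)$. So $k+e^{2s}E_k\ge H(s,\theta)-O(m\ell^{-7})>m$. ∎

We can now prove Theorem 1 when $\omega$ is small or large.

*Suppose $\omega<1.2\ell$.* By Lemma 1(i), $H(s,1.26\ell)\ge(1+c)m$ on an interval of length $0.01$. Hence $\Lambda\ge n^{0.2}$.

Fix $s$ in that interval and assume that all $\theta_j\ge1.4\ell$. Let $k$ be the first index with $\sigma_k\ge s$. By (12) and (13), tame indices selected before $k$ have $e^sx_i\ge1.3\ell$. This contradicts Lemma 5(b).

So some $\theta_j<1.4\ell$, and $p\ge n^{-0.99}$. By (6), $\mathbb P(\mathbb S)\le n^{-D}$, and (4) holds.

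*Suppose $\omega\ge1.2\ell$.* If $\kappa<K$, Lemmas 5(a) and 1(i) would give $\omega\le1.05(\ell+\delta)$. So $\kappa=K$. If moreover $\omega>C_1\ell$, the same lemmas give $\theta_k>C_1\ell/2$ for all $k$. For a large constant $C_1=C_1(D)$, a union bound and Lemma 1(ii) make both $np$ and $\Lambda$ at most $n^{-D-1}$. Again (4) holds.

It remains to treat $1.2\ell\le\omega\le C_1\ell$, which we assume in the next two subsections.

### 3.5. The largest score in the critical steps

**Lemma 6.**

(a) *Every step has $\theta_k\ge\omega-o(1/\ell)$. If $\theta_k\le\omega+\rho^2/(2\ell)$, then every point near $\sigma_k$ lies in $\mathcal Z$.*

(b) *Let $s$ be near a point of $\mathcal Z$. Then $\sigma_0<s$, and $\sigma_k\le s\le\sigma_{k+1}$ implies $\sigma_{k+1}-\sigma_k\le\ell^{-3}$.*

*Proof.* (a) Suppose $\theta_k\le\omega+\rho^2/(2\ell)$. Since $H(s_k,\omega)\le m$, Lemma 5(a) provides $\theta\in[\omega,\max\{\omega,\theta_k+\delta\}]$ with $H(s_k,\theta)=m+O(m\ell^{-3})$. Lemma 1(iii) at $(s_k,\theta)$ shows that $\vartheta=\theta+o(1/\ell)$ near $s_k$, and hence near $\sigma_k$. Together with Lemma 5(a) and monotonicity, it also shows that $\theta_k\ge\theta-o(1/\ell)$.

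(b) Lemma 1(iii) and monotonicity give $H(s,2\omega)\ge m+m\ell^{-3}$. So $\sigma_0<s$ by Lemma 5(b).

If $\sigma_{k+1}-\sigma_k>\ell^{-3}$, then $x_{i_k}^2\ge c\ell^{-3}E_k$, and so $e^{2s}x_{i_k}^2\ge c\ell^{13}$. Any tame $i$ with $e^sx_i\le2\omega+\rho$ then has $x_{i_k}\ge\ell^5x_i$. It cannot be selected at a step $j\le k$: by (12) we would have $a_jx_i\ge\ell/2$, and $i_k$ would have the larger score. Lemma 5(b) gives $\sigma_{k+1}<s$, a contradiction. ∎

Fix $s\in\mathcal Z$ and write $\vartheta=\vartheta(s)$. Define
$$b_j=\min\{\omega(\theta_j-\vartheta),\ \rho^6\},\qquad Y(v)=\tfrac v2+W(v),\qquad M_v=\min_{v'\ge v}Y(v').$$
By Lemma 6(a), $b_j\ge-C\rho^2$. Recall that $-M_0$ is exponential with mean 1. For a step $k$ with $\sigma_k$ near $s$, put
$$v_j=\omega^2(t_k-t_j),\qquad X_k=\min_{j\le k}\big(b_j+Y(v_j)\big).$$
By Lemma 6(b) and (13), the points $v_j$ are $o(1)$-dense in $[0,\rho]$.

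**Lemma 7.** *If $\sigma_k$ is near $s$, then $b_k\ge1-o(1)$ and $\mathbb E|X_k-1-M_0|=o(1)$.*

*Proof.* Let $J=\{j\le k:v_j\le\rho^8\}$. Restricting the minimum to $J$ changes $X_k$ by at most $(2\rho^6-M_{\rho^8})_+$, which has mean $o(1)$. Put $u_i=a_kx_i$ and
$$Q^\pm=\Big\{i:u_i+g_i(t_j)\le\vartheta+\frac{b_j+v_j/2}{\omega}\pm\ell^{-3/2}\text{ for all }j\in J\Big\}.$$
We have $-\rho^3\le X_k\le\rho^6$, apart from a lower tail of probability $e^{-c\rho^3}$. So Lemma 3(d), Brownian scaling and Lemma 1(iii) give
$$N_k(Q^\pm)=m+\frac f\omega\big(\mathbb EX_k+o(1)\big),\qquad\frac f\omega\asymp m\ell^{-2}.\tag{15}$$
For $j\in J$ and $|u_i-\vartheta|\le2\rho$, (14) gives
$$a_jx_i=u_i-\frac{v_j}{2\omega}+\tilde O(\ell^{-2}).\tag{16}$$
A $k$-good index with $u_i<\vartheta-2\rho$ belongs to $Q^-$ and has score below $\theta_j$ for all $j\in J$. One with $u_i>\vartheta+2\rho$ is not in $Q^+$.

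*Step 1: $\mathbb EX_k\le o(1)$.* We show that every $k$-good $i\in Q^-$ lies in $R_k$. By (16) and the preceding remark, it is not selected at a step in $J$. For an earlier step $j$, (13) gives $s_k-s_j\ge(t_k-t_j)/3$. There are three cases.

- If $t_k-t_j>1$, then $a_jx_i\le0.8\omega$, and (12) excludes selection.
- If $t_k-t_j\le1$ and $u_i\le\omega/2$, the score is at most $\omega/2+\rho<\theta_j$.
- Otherwise the score is at most $\vartheta+(\rho^6-cv_j+\rho\sqrt{v_j})/\omega$. This is below $\theta_j$ because $v_j>\rho^8$.

The $k$-good indices outside $Q^-$ have positive weight. Hence $N_k(Q^-)\le N_k(R_k)+O(m\ell^{-7})$. Now use (9) and (15).

*Step 2: $\mathbb EX_k\ge-o(1)$.* Since $\mathbb E\max_{v\le\rho^8}|W(v)|=O(\rho^4)$, Step 1 provides $j_*\in J$ with $b_{j_*}+v_{j_*}/2\le C\rho^4$. All members of $R_k$ had score at most $\theta_{j_*}=\vartheta+o(1)$ at that step. So all have $u_i=O(\ell)$, and the $k$-good ones have $u_i\le\vartheta+2\rho$.

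By (16), a $k$-good $i\in R_k$ satisfies each constraint of $Q^+$ for which $b_j<\rho^6$, including the one at $j_*$. It satisfies the others because $|g_i(t_j)-g_i(t_{j_*})|\le\rho^5/\omega$. The $k$-good indices outside $R_k$ have positive weight by (12). Hence $N_k(R_k)\le N_k(Q^+)+O(m\ell^{-7})$, and (9) and (15) apply again.

*Step 3: $b_k\ge1-o(1)$.* Since $X_k\le b_k$, we have $b_k\ge-o(1)$. Suppose that $b_k\to b\in[0,1)$ along some sequence of instances. Stop $Y$ at the smallest $v_j\le\rho$ with $Y(v_j)\le b-1$. By density, such a point exists with probability $e^{b-1}+o(1)$.

If it exists, then
$$X_k\le b-1+\min_{j'\le j}\big(b_{j'}+Y(v_{j'})-Y(v_j)\big).$$
By the Markov property, this minimum is conditionally distributed as $X_j$. It has mean $o(1)$ by Steps 1 and 2 applied to $j$. If no such point exists, use $X_k\le b_k$. Taking expectations and limits gives
$$0\le(b-1)e^{b-1}+b(1-e^{b-1})=b-e^{b-1},$$
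which is false for $b<1$.

*Step 4.* Step 3 applies to every $j\in J$, so the minimum over $J$ is at least $1+M_0-o(1)$. This minimum has mean $o(1)$, and $1+M_0$ has mean 0. Their difference therefore tends to zero in $L^1$. ∎

### 3.6. Proof of Theorem 1

Let $T$ be the first step with $|g(t_T)|\ge\theta_T$, so that $p=\mathbb P_g(T<\infty)$. Divide the real line into cells $[\alpha,\alpha')$ of length $1/(2\omega^2)$. Put $k(\alpha)=\min\{k:\sigma_k\ge\alpha\}-1$, and assign to each cell the steps $k(\alpha)<j\le k(\alpha')$. This partitions the steps. By (13), $\sigma_j$ is near the cell of step $j$.

Consider a cell containing some $s\in\mathcal Z$. Write $k'=k(\alpha)$ and $k=k(\alpha')$, and use the notation of Lemma 7. By Lemma 6(b) and (13), $k'\ge0$ and $v_{k'}=1+o(1)$.

Condition on $g(t_k)=\vartheta+\zeta/\omega$, with $\zeta$ fixed. Then
$$g(t_k-w)=e^{-w/2}\Big(\vartheta+\frac{\zeta-W(\omega^2(e^w-1))}{\omega}\Big).\tag{17}$$
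Thus $\omega(g(t_j)-\vartheta)=\zeta-Y(v_j)+o_{\mathbb P}(1)$, uniformly over $v_j\le\rho^8$.

With probability $1-o(1)$ there is no crossing at a step with $v_j>\rho^8$. For $t_k-t_j\le1$, this follows from (17) and $W(v)=o(v)$, which give $\omega(|g(t_j)|-\vartheta)\le-cv_j$. For $t_k-t_j>1$, represent the conditioned process as
$$g'(t_j)+e^{-(t_k-t_j)/2}\big(g(t_k)-g'(t_k)\big),$$
where $g'$ is an unconditioned copy. By Lemma 3(b), with probability $1-o(1)$ we have $|g'|\le\rho$ at $t_k$ and at all slow times, and $|g'(t_j)|=O(\ell)$ for all $j$. Then $|g(t_j)|\le0.7\omega$ at the slow steps in question and $|g(t_j)|<\ell^2$ at the fast ones.

The truncation of $b_j$ at $\rho^6$ does not affect the limit for fixed $\zeta$. Lemma 7, applied to $k$ and to $k'$, now gives
$$\mathbb P_g\big(k'<T\le k\mid g(t_k)=\vartheta+\zeta/\omega\big)\longrightarrow\mathbb P(1+M_0\le\zeta<1+M_1).$$

We integrate over $g(t_k)\ge0$ and double the result, by symmetry. The density ratio $\varphi(\vartheta+\zeta/\omega)/\varphi(\vartheta)$ tends to $e^{-\zeta}$ and is at most $e^{-\zeta\vartheta/\omega}$. For $\zeta<0$, a crossing at a step of the cell requires $\max_{v\le3}|W(v)|\ge|\zeta|$, because $b_j\ge0$ there. Dominated convergence yields
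$$\mathbb P_g(k'<T\le k)=(1+o(1))\frac{2\varphi(\vartheta)}{e\,\omega}\,\mathbb E\big(e^{-M_0}-e^{-M_1}\big).$$

The last expectation is $1/2$. To see this, put $\Delta_v=Y(v)-\min_{[0,v]}Y$ and $G(d)=e^d-1-d$. Averaging over the independent exponential variable $Y(1)-M_1$ turns the expectation into $\mathbb E[e^{-Y(1)}G(\Delta_1)]$. Under the probability density $e^{-Y(1)}$, the process $\Delta$ is a reflected Brownian motion with drift $-1/2$, started at 0. Since $G(0)=G'(0)=0$ and $(G''-G')/2=1/2$, Itô's formula gives the value $1/2$.

By Lemma 1(iii), $\vartheta(\cdot)$ varies by $o(1/\ell)$ on the cell. Therefore
$$\mathbb P_g(k'<T\le k)=(1+o(1))\frac{\varphi(\vartheta)}{e\,\omega}=(1+o(1))\frac2e\int_\alpha^{\alpha'}\vartheta\varphi(\vartheta)\,ds.$$
The sum over all cells that meet $\mathcal Z$ is at least $c\varphi(\omega)/\omega$.

By Lemma 6(a), the steps of the other cells have $\theta_j>\omega+\rho^2/(2\ell)$. For $\theta\ge1$ we have $\mathbb P(\sup_{[0,1]}|g|\ge\theta)\le C\theta^2\varphi(\theta)$, by the reflection principle on intervals of length $\theta^{-2}$. So, by Lemma 3(b), the slow steps among them contribute at most $\ell^Ce^{-c\rho^2}\varphi(\omega)$ to $p$. The fast steps contribute at most $ne^{-\ell^4/2}$. Both terms are $o(\varphi(\omega)/\omega)$. By Lemma 1(ii), so is the integral of $\vartheta\varphi(\vartheta)$ outside $\mathcal Z$.

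Hence $(n-K)p=(1+o(1))\Lambda$ on the event of Lemma 3, and $p=o(1)$ by Lemma 1(ii). Substituting in (6) proves (4). ∎

### 3.7. Proofs of the corollaries

By Lemma 1(ii), in each case only $\mathcal Z$ contributes to the leading term of the integral in (2).

*Proof of Corollary 1.* Take $x_i=1$ on $\Omega$ and $u=e^s$. The curve $H=m$ is parametrized by
$$u=\sqrt{1+(u_0^2-1)/\Phi(q)},\qquad\vartheta=u+q.$$
Since $\Phi$ is log-concave, $\vartheta$ is convex in $q$. We have $u_0\varphi(q_0)=2$. So for $q=q_0+d$ with $|d|\le u_0^{-1/3}$,
$$\vartheta=u_0+q_0+\tfrac12u_0\Phi(-q_0)+\big(\tfrac12+o(1)\big)q_0d^2+o(1/u_0),\qquad\Big|\frac{ds}{dq}\Big|=\frac{1+o(1)}{u_0}.$$
By convexity this range contains $\mathcal Z$. The Gaussian integral in $d$ gives the result. ∎

*Proof of Corollary 2.* By scaling, let the entries be distributed as $\xi\sim\mathcal N(0,1)$. The function $h(\cdot,\theta)$ has total variation $O(\theta^2)$, and $K\gg\ell^4$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives
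$$H(s,\theta)/K=\mathbb Eh(e^s|\xi|,\theta)+o_{\mathbb P}(1),$$
uniformly in $s$ and $\theta\asymp\ell$.

Put $r=\theta e^{-s}$ and $\Psi(r)=r^{-2}\mathbb E[\xi^2;|\xi|\le r]$. The expectation above is $\theta^2(\Psi(r)+o(1))$, uniformly in $r$. For $r$ in compact subsets of $(0,\infty)$, Taylor's formula refines this to
$$\theta^2\Psi(r)+\tfrac12(r^2\Psi)''(r)+2\Phi(-r)+o(1).\tag{18}$$

We have $r^3\Psi'(r)/2=(r^2+2)r\varphi(r)-(2\Phi(r)-1)$, whose derivative is $(r^2-r^4)\varphi(r)$. So $c_*$ is the unique maximizer of $\Psi$, with $\Psi(c_*)=\psi$ and $c_*^2\Psi''(c_*)=-2(c_*^2-1)\psi$. At $r=c_*$, the second and third terms of (18) sum to $1-2c_*^2\psi$.

It follows that $\mathcal Z$ lies within $o(1)$ of $s_*=\ln(\omega/c_*)$. For $s=s_*+o(1)$, in probability,
$$\vartheta(s)^2=\frac m{\psi K}-\frac1\psi+2c_*^2+(1+o(1))(c_*^2-1)\omega^2(s-s_*)^2+o(1).$$
Integration gives $\Lambda=(1+o_{\mathbb P}(1))C_*(n-K)e^{-m/(2\psi K)}$. Apply Theorem 1 conditionally on $\mathbf x$. ∎

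*Proof of Corollary 3.* Let $\omega$ refer to $m_0$. Since $\Lambda\to1$, we are in the case of Section 3.6, and
$$c\varphi(\omega)/\omega\le\Lambda/n\le C\omega^3\varphi(\omega).$$
Hence $\omega^2=(2+o(1))\ln n$.

Take any $s$ at which $\vartheta(s)$, computed for $m_0$ or for $m$, is at most $\omega+\rho^2/\ell$. Since $H(s,\omega)\le m_0$, Lemma 1(iii) for $m_0$ applies at $(s,\theta)$ for some $\theta$, with $f=(2+o(1))m_0/\omega$. Passing from $m_0$ to $m$ therefore adds $(z+o(1))/\omega$ to $\vartheta(s)$, which multiplies the integrand by $e^{-z+o(1)}$. The other $s$ are negligible by Lemma 1(ii). So $\Lambda\to e^{-z}$. ∎

## 4. Conclusions

We determined the asymptotic probability that $K$ iterations of OMP recover a given sparse signal from Gaussian measurements, uniformly over all magnitudes, in the range (3). The formula gives the location, width and shape of the transition. The cases $m=(1+o(1))K$ and $m<\ln^8n$ are not covered, and an explicit rate for $\epsilon_n$ remains to be found.
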